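# Online Control with General Costs in Arbitrary State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of an unknown stable linear system whose state may have more coordinates than there are rounds, or infinitely many. The disturbances are bounded and i.i.d. with an unknown law, and the costs are arbitrary Lipschitz functions fixed in advance. For general convex costs, the known $\sqrt T$ regret bounds grow polynomially with the state dimension and require a nondegenerate noise covariance. We remove both restrictions, and convexity as well. With $d$ inputs and $T$ rounds, our algorithm has regret $\tilde O(d^2\sqrt T)$ against the best linear policy in hindsight. An $\Omega(\sqrt{dT})$ lower bound shows that the rate in $T$ is optimal up to logarithms. The general algorithm is not efficient. We also give polynomial-time versions, with regret $\tilde O(d^2\sqrt T)$ for smooth convex costs and $\tilde O(d^2T^{3/5})$ for all convex costs.

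## 1 Introduction

In online control, a learner steers a linear system for $T$ rounds and is compared with the best linear policy. For an unknown system with quadratic costs, the optimal regret is of order $\sqrt T$ (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). Many objectives are not quadratic: examples include linear prices, penalties for leaving a safe region, and absolute tracking errors. This has motivated work on general costs (Agarwal et al., 2019). For unknown systems with stochastic noise, $\sqrt T$ regret was obtained for a fixed convex cost by Plevrakis and Hazan (2020), and for stochastic and adversarial convex costs by Cassel et al. (2022a,b).

These results assume a state of moderate dimension. Their bounds are polynomial in that dimension, and they need the noise to excite every direction. They therefore say nothing about a finely discretized field or a state in a kernel feature space. Perdomo et al. (2021) asked whether dimension-free regret is possible in continuous control. They answered this for quadratic costs, with rates that depend on the decay of the noise spectrum.

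For general costs, it has remained open whether $\sqrt T$ regret is possible without dependence on the state dimension. Exploring for $T_0$ rounds and then committing leaves a model error of order $T_0^{-1/2}$. A Lipschitz cost can charge this error in every round, which leads to the rate $T^{2/3}$ (Hazan et al., 2020; Simchowitz et al., 2020). Optimistic methods avoid this by learning while they control. Their analyses, however, count the directions of the state space that remain unexplored.

We show that it is enough to count input directions. Two policies facing the same disturbances differ only through the response of the system to their inputs. We estimate this response at the parametric rate, using the variation of the learner's own policies over time as an instrument. The transition operator is needed only at a slow, dimension-free rate. To keep the instrument valid, policies are computed from old data.

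Our contributions are as follows. First, we prove a dimension-free error bound for closed-loop identification (Theorem 1). Second, we show that the minimax regret for Lipschitz costs is $\tilde\Theta(\sqrt T)$ for fixed $d$, uniformly in the state dimension (Theorems 3 and 4). Third, we give polynomial-time algorithms for convex costs (Theorem 5). Full proofs are in the appendices.

## 2 Preliminary

### 2.1 Notation

We write $A^\top$ for an adjoint and $xy^\top$ for a rank-one operator. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

A *filter* of order $m$ is a list of operators $N=(N_0,\dots,N_m)$. It acts on sequences by $(N*v)_t=\sum_kN_kv_{t-k}$, and $N*N'$ denotes composition. We set $\|N\|_1=\sum_k\|N_k\|$ and $\|N\|_{\rm HS}^2=\sum_k\|N_k\|_{\rm HS}^2$.

The symbols $C$ and $O(\cdot)$ involve constants that depend only on the parameters $\kappa,\rho$ below. The symbols $\lesssim$ and $\tilde O(\cdot)$ also allow a fixed power of $\log T$, where $T\ge3$.

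### 2.2 Problem Setup

The state lies in a separable Hilbert space, and the input lies in $\mathbb R^d$. Starting from $x_1=0$,
$$x_{t+1}=Ax_t+Bu_t+w_t .$$
In round $t$, the learner sees $x_t$, chooses $u_t$, pays $c_t(x_t,u_t)$, and then sees the function $c_t$. It knows neither $\Theta=(A,B)$ nor the law of $w_t$. We write $\phi_t=(x_t,u_t)$.

**Assumption 1.** For known $\kappa\ge1$ and $\rho\in(0,1)$:

- $\|B\|\le\kappa$, and $\|A^k\|\le\kappa\rho^k$ for all $k\ge0$.
- The $w_t$ are i.i.d. with mean zero and $\|w_t\|\le1$.
- The $c_t$ are 1-Lipschitz and are fixed before play. We normalize $c_t(0)=0$.

Put $r=\kappa/(1-\rho)$. The learner's inputs must satisfy $\|u_t\|\le4r^2$, so all states and costs are $O(1)$.

Let $x^0_t$ be the state under zero input, with $x_t^0=0$ for $t\le1$. The class $\Pi$ consists of the policies $u_t=\sum_{k\ge0}K_kx^0_{t-k}$ with $\|K_k\|\le\kappa\rho^k$. If $\phi_t^\pi$ is the trajectory of $\pi$ under the same disturbances, the regret is
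$$R(T)=\mathbb E\Big[\sum_{t=1}^Tc_t(\phi_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(\phi^\pi_t)\Big].$$

**Remark 1 (State feedback).** The policy $u_t=Fx_t$ has $K_0=F$ and $K_k=F(A+BF)^{k-1}BF$. After enlarging $\kappa$, the class $\Pi$ thus contains the usual benchmark of strongly stable feedback laws. An unstable system with a known stabilizing gain $F_0$ is covered by replacing $A$ with $A+BF_0$.

**Remark 2 (Bounded inputs).** The input bound prevents identification by a few enormous impulses. It also makes our main theorem apply to costs that are Lipschitz only on bounded sets, since one can extend them from a ball containing all trajectories.

### 2.3 Disturbance-Response Representation

We use the representation of Simchowitz et al. (2020). Let $H=\lceil4\log T/\log(1/\rho)\rceil$, extend $(w_t)$ to an i.i.d. sequence on $\mathbb Z$, and define
$$G=(0,B,AB,\dots,A^{H-1}B),\qquad s_t=\sum_{k=1}^HA^{k-1}w_{t-k}.$$
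The sequence $s$ is stationary, $\|s_t\|\le r$, and $\|G\|_1\le r^2$. For $t>H$,
$$x_t=s_t+(G*u)_t+O(T^{-4}).\tag{1}$$

Write $[u]_t=(u_t,\dots,u_{t-H})\in\mathbb R^D$, where $D=d(H+1)$. We identify a filter $G'$ of order $H$ with the block row satisfying $G'[u]_t=(G'*u)_t$. When $G'_0=0$, define two operators on $\mathbb R^D$ by
$$\Phi(G')[u]_t=((G'*u)_t,u_t),\qquad \Phi_+(G')[u]_t=(G'*u)_{t+1}.$$
The learner's policies belong to the set $\mathcal M$ of $\mathbb R^d$-valued filters of order $3H$ with $\|M\|_1\le2r$.

## 3 Lagged Optimistic Control

Lagged Optimistic Control (LOC) runs in *phases*. An estimate $\hat G$ is fixed during a phase. It defines the features $\hat s_t=x_t-(\hat G*u)_t$, which are also recomputed for past rounds. Each phase is divided into consecutive *blocks* $\mathcal B_1,\mathcal B_2,\dots$ of planned lengths $n_k=2^k$. The parameters are
$$\beta=Ld,\qquad\lambda=\lceil L^4d\sqrt T\rceil,\qquad\alpha=7r^3\beta,$$
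where $L=C(\log T)^c$ with $C$ and the absolute constant $c$ sufficiently large.

**Estimator.** An *experiment* is an interval $I$ together with an $\mathbb R^d$-valued sequence $e$ supported on $I$. Its instruments are $z_t=[e]_t$, and its design matrix is $Z=\sum_{t\in\mathbb Z}z_tz_t^\top$. Summing over the recorded experiments, let
$$V=\sum Z,\qquad X=\sum\sum_{t\in I}\phi_tz_t^\top,\qquad Y=\sum\sum_{t\in I}x_{t+1}z_t^\top .$$
From all past rounds, compute the ridge estimate
$$\Lambda=\mathrm{Id}+T^{-1/2}\sum_t\phi_t\phi_t^\top,\qquad\hat\Theta=T^{-1/2}\sum_tx_{t+1}\phi_t^\top\Lambda^{-1}.$$
Put $U(G')=(X-\Phi(G')V)V^{-1/2}$ and $U_+(G')=(Y-\Phi_+(G')V)V^{-1/2}$. The estimate $\hat G$ minimizes
$$\mathcal L(G')=\|\Lambda^{-1}U(G')\|_{\rm HS}^2+\|U_+(G')-\hat\Theta U(G')\|_{\rm HS}^2\tag{2}$$
over filters of order $H$ with $G'_0=0$. The second residual determines $G'_1,\dots,G'_H$ recursively, so this least-squares problem is coercive and has a unique solution.

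**Simulated losses.** In a block $\mathcal B_k$ with $k\ge3$, policies are evaluated on the features of $\mathcal B_{k-2}$. Let $\operatorname{avg}$ denote the average over $i\in\mathcal B_{k-2}$, and let $\bar M$ be the average policy on $\mathcal B_{k-2}\cup\mathcal B_{k-1}$. Define the simulated loss, the bonus, and a pseudometric by
$$\hat\phi_i(M)=(\hat s_i,0)+\Phi(\hat G)[M*\hat s]_i,\qquad f_t(M)=\operatorname{avg}c_t(\hat\phi_i(M)),$$
$$y_i(M)=\big(V^{-1/2}[(M-\bar M)*\hat s]_{i-l}\big)_{l=0}^{4H},\qquad\omega(M)^2=\operatorname{avg}\|y_i(M)\|^2,$$
$$\operatorname{dist}(M,M')^2=\operatorname{avg}\sum_{l=0}^{5H}\|((M-M')*\hat s)_{i-l}\|^2 .$$
A *block learner* chooses $M_t\in\mathcal M$ from these objects, the costs revealed so far, and a fresh random seed. It uses no state observed after $\mathcal B_{k-2}$.

**Algorithm 1 (LOC).**

1. For each coordinate vector of $\mathbb R^d$, repeat $\lambda$ times: play that vector, then $H$ zeros. This takes $T_0=\lambda D$ rounds. Record the experiment $I=[1,T_0]$, $e=u$, for which $Z=\lambda\,\mathrm{Id}$.
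2. Start a phase, and compute $V$ and $\hat G$.
3. In each round $t$, take $M_t=0$ in the first two blocks, and take $M_t$ from the block learner afterwards. Play $(M_t*\hat s)_t$, projected onto the ball of radius $4r^2$.
4. After round $t$, *monitor* the intervals $I=[a,t]$ for which $a$ is the first round of the current or previous block of this phase. For each, let $\bar M_I$ be the average policy on $I$, and set
$$e_\tau=((M_\tau-\bar M_I)*\hat s)_\tau,\qquad\tau\in I.$$
If one of them has $\operatorname{tr}(V^{-1}Z)>1$, record that experiment and go to Step 2. Otherwise continue with Step 3.

## 4 Theory of Lagged Optimistic Control

Assumption 1 is in force throughout. If $T_0>T$, the stated regret bounds are trivial, so we assume $T_0\le T$.

### 4.1 Estimation Error

Write $\Delta=G-\hat G$. We call a phase *accurate* if $\|\Delta V^{1/2}\|_{\rm HS}\le\beta$.

**Theorem 1.** For any block learner, with probability $1-O(T^{-2})$, every phase is accurate and there are $\tilde O(d)$ phases.

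*Proof sketch.* The policies on a monitored interval are determined before that interval begins. Their deviations from $\bar M_I$ sum to zero. An instrument built from these deviations is therefore uncorrelated, in total, with any stationary function of the noise. The actual features are not quite stationary, because they contain the old estimation error. The ridge correction in (2) shrinks this contamination enough to close an induction. Each recorded experiment doubles $\det V$, and $V$ has only $D$ rows. See Appendix D.

### 4.2 Regret Bound

**Definition 1.** Consider a block of planned length $n$ and index $k\ge3$ in an accurate phase. Fix any $M^*\in\mathcal M$ and any operator $E$ with $\|E\|_{\rm HS}\le\alpha$, both independent of the block's seed. Put
$$h_t=\operatorname{avg}c_t\big(\hat\phi_i(M^*)+Ey_i(M^*)\big).$$
A block learner is *$\gamma$-admissible* if there is always a random variable $\chi\ge0$, with mean $\lesssim\beta\sqrt n$ over the seed, such that:

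- $\sum_t\operatorname{dist}(M_t,M_{t+1})\le\chi$ over the planned block.
- Every initial segment $P$ of the block satisfies
$$\sum_{t\in P}(f_t(M_t)-h_t)\lesssim\chi+\gamma\sqrt n+\gamma\sum_{t\in P}\omega(M_t).\tag{3}$$

Thus the learner competes with a comparator whose trajectory is simulated incorrectly, but pays only for the bonus of its own choices.

**Proposition 2.** With a $\gamma$-admissible block learner and $\gamma\ge\beta$, LOC satisfies $R(T)\lesssim\lambda d+\gamma\sqrt{dT}$.

For general costs we use a multiscale perturbed leader. Let $\delta_l=2^{-l}\cdot8r^2\sqrt{5H+1}$, and let $l_*$ be the first index with $\delta_{l_*}\le1/T$. Choose a maximal set $\mathcal N\subset\mathcal M$ whose points are more than $\delta_{l_*}$ apart. For each $1\le l\le l_*$, partition $\mathcal N$ into as few cells of diameter at most $\delta_l$ as possible.

Give each level-$l$ cell an independent exponential variable with mean $\sigma_l=\delta_l^2\sqrt n/d$. Let $\xi(M)$ be the sum of the variables of the cells containing $M$. With $\tau$ ranging over earlier rounds of the block, choose
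$$M_t\in\arg\min_{M\in\mathcal N}\Big\{\sum_{\tau<t}\big(f_\tau(M)-\alpha\,\omega(M)\big)-\xi(M)\Big\}.\tag{4}$$

**Theorem 3.** LOC with the block learner (4) satisfies
$$R(T)=\tilde O(d^2\sqrt T).$$
The bound does not depend on the state dimension or on the spectrum of the noise covariance. The costs need not be convex.

*Proof sketch.* Under $\operatorname{dist}$, the set $\mathcal M$ has entropy $\tilde O(d^2/\delta^2)$ at scale $\delta$, in every dimension. Each scale then contributes $\tilde O(d\sqrt n)$ to the regret and movement of (4), which makes it $\beta$-admissible. See Appendix F.

### 4.3 Lower Bound

**Theorem 4.** For $T>d$, every algorithm has $R(T)\ge\frac12\sqrt{d(T-1)}$ on some instance that satisfies Assumption 1 and has linear costs.

The proof, in Appendix G, is the usual random-sign argument of online learning. Hence the power of $T$ in Theorem 3 is optimal, and polynomial dependence on the input dimension is unavoidable.

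## 5 Polynomial-Time Algorithms for Convex Costs

Let the state space be $\mathbb R^p$, and suppose that values and subgradients of the revealed costs can be computed. Following Cassel et al. (2022b), we replace (4) by a small ensemble of convex learners.

Expert $j$ runs projected online gradient descent on $\mathcal M$, with step size $\sqrt{d/n}$, on the losses $\ell^j_t=f_t+\theta_t^j$. Here $\theta^j_t$ is an affine tilt. The block learner follows the expert with the smallest cumulative loss, after subtracting independent exponential variables of mean $\sqrt n$ drawn once per block.

**Smooth costs.** Expert $0$ has no tilt. Let $g_{t,i}=\nabla c_t(\hat\phi_i(M_t^0))$, where $M_t^0$ is its iterate. For $1\le j\le\lceil50\log T\rceil$, draw a standard Gaussian matrix $\zeta_j$ and set
$$\theta^j_t(M)=2\alpha\operatorname{avg}\langle g_{t,i},\zeta_jy_i(M)\rangle.\tag{5}$$
The matrix $\zeta_j$ is tested only against gradients that are independent of it. This keeps the tilt free of $p$.

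**Nonsmooth costs.** Let $\mathcal T$ be the linear map with $\mathcal T(M-\bar M)=(n_{k-2}^{-1/2}y_i(M))_i$, so that $\omega(M)=\|\mathcal T(M-\bar M)\|$. Let $m=\lceil dT^{1/5}\rceil$. For each of the $m$ leading left singular vectors $v_j$ of $\mathcal T$ (all of them if there are fewer), use the two tilts
$$\theta^{\pm j}_t(M)=\pm\alpha\sqrt m\,\langle v_j,\mathcal T(M-\bar M)\rangle.\tag{6}$$
In this case we increase $\lambda$ to $\lceil L^4dT^{3/5}\rceil$.

**Theorem 5.** Suppose that the costs are convex.

- (a) If their gradients are 1-Lipschitz, LOC with (5) has $R(T)=\tilde O(d^2\sqrt T)$.
- (b) Without smoothness, LOC with (6) has $R(T)=\tilde O(d^2T^{3/5})$.

Neither bound depends on $p$. Both algorithms take time polynomial in $p,d,T$ in real arithmetic.

## A Limitations

- **Computation.** The net in (4) can be exponentially large. We do not know whether dimension-free $\sqrt T$ regret is attainable in polynomial time for nonsmooth convex costs.
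- **Input dimension.** The factors $d^2$ and $\sqrt d$ in the upper and lower bounds do not match. We have not optimized the logarithms.
- **Model.** The proofs use full state observation, i.i.d. disturbances, and costs that do not react to the play.

## B Comparison with Earlier Work

The closest result is that of Cassel et al. (2022b). It gives $\sqrt T$ regret in polynomial time for adversarial convex costs, with polynomial dependence on the state dimension. We borrow their combination of optimistic losses, linear tilts, and an aggregator that rarely switches. Determinant doubling appears in Abbasi-Yadkori and Szepesvári (2011).

Perdomo et al. (2021) allow a Hilbert state space but require positive definite quadratic costs. For noise eigenvalues $j^{-a}$ with $a>1$, they obtain $T^{1/2+1/(2a)+o(1)}$ under a warm-start or alignment condition. Simchowitz (2020) obtains $\sqrt T$ even under adversarial noise, but requires strongly convex costs. We know of no earlier $o(T^{2/3})$ bound that is free of the state dimension for general convex costs with bounded inputs.

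Centering actions to remove a confounder is used by Krishnamurthy et al. (2018). The use of a slow nuisance estimate to obtain a fast estimate follows the orthogonalization principle of Chernozhukov et al. (2018). Here the centering is across time, so policies need not be resampled in every round. Rule (4) combines the perturbed leader of Kalai and Vempala (2005) with chaining, whose online use appears in Cesa-Bianchi et al. (2017). Optimism through Gaussian perturbation is familiar from Agrawal and Goyal (2013).

## C Conventions and Concentration

From here on, hidden factors do not depend on $L$, except when we substitute the final values of $\beta$ and $\lambda$. We take $L$ large compared with these factors. Theorem 1 and Proposition 2 use only $\lambda\ge L^4d\sqrt T$ and $T_0\le T$, so they cover both choices of $\lambda$.

These two inequalities give $d\le T^{1/4}$. With $\varepsilon=\beta\sqrt{H/\lambda}$, they also give
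$$\beta\sqrt T\le\lambda,\qquad\frac{\sqrt d\,\beta}{\sqrt\lambda}\le\frac d{LT^{1/4}}\le\frac1L,\qquad T^{-4}\le\varepsilon^2\lesssim\frac\beta{\sqrt T}.\tag{7}$$
In particular, $\varepsilon$ is smaller than any constant we require.

In an accurate phase, $V\succeq\lambda\,\mathrm{Id}$ implies $\|\Delta\|_1\le\varepsilon$. By (1),
$$\hat s=s+\Delta*u+O(T^{-4})=s+O(\varepsilon).\tag{8}$$
Hence $\|\hat s_t\|\le2r$, and the projection in Step 3 is inactive. All features that we use have indices greater than $H$, because $T_0$ is large.

For $M\in\mathcal M$ and a filter $N$, define
$$s^M=s+\Delta*M*s,\qquad M^\sharp=M+M*\Delta*M,$$
$$\phi^N_t=(s_t,0)+\Phi(G)[N*s]_t,\qquad J_t(N)=\bar{\mathbb E}\,c_t(\phi_0^N).$$
Note that $M^\sharp*s=M*s^M$. The symbol $\bar{\mathbb E}$ denotes expectation over a fresh noise sequence, with all filters and matrices held fixed.

Let $\mathcal F_a$ be generated by all seeds and $(w_t)_{t<a}$. We define the policies on every planned block even if it is cut short, taking $c_t=0$ for $t>T$. The lag in LOC gives the following property.

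> **Planning property.** If a block begins in round $a$, the planned policies of that block and the next are $\mathcal F_a$-measurable. So are $V$ and $\Delta$.

Indeed, the costs are deterministic, and both blocks use only states observed before round $a$.

**Lemma 6** (Pinelis, 1994, Theorem 3.4). Consider Hilbert-valued martingale differences with norms at most $g$, whose conditional second moments sum to at most $v$. Their sum has norm at least $y$ with probability at most $2\exp(-y^2/(2v+2gy/3))$.

**Lemma 7.** For $a\le t\le b$, let $g_t$ be a Hilbert-valued function of $(w_{t-13H},\dots,w_{t-1})$. Suppose that the functions are chosen $\mathcal F_a$-measurably and are bounded by $g$. With probability at least $1-T^{-10}$,
$$\Big\|\sum_{t=a}^b(g_t-\bar{\mathbb E}g_t)\Big\|\lesssim\Big(\sum_{t=a}^b\bar{\mathbb E}\|g_t\|^2\Big)^{1/2}+g .$$

*Proof.* The first $13H$ terms contribute $O(Hg)$. Split the rest by residue modulo $13H$. Given $\mathcal F_a$, the terms in each class are independent, so Lemma 6 applies. ∎

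**Lemma 8.** Fix an interval $I$ and 1-Lipschitz functions $(g_i)_{i\in I}$. With probability at least $1-T^{-10}$, all filters $N$ of order at most $7H$ with $\|N\|_1\le6r$ satisfy
$$\Big|\sum_{i\in I}\big(g_i(\phi_i^N)-\bar{\mathbb E}g_i(\phi_i^N)\big)\Big|\lesssim d\sqrt{|I|}.$$

*Proof.* Split $I$ into independent residue classes and symmetrize. Maurer (2016) shows that, for $C$-Lipschitz functions $\psi_i$ on $\mathbb R^D$,
$$\mathbb E\sup_N\sum_i\epsilon_i\psi_i(v_i(N))\le\sqrt2\,C\,\mathbb E\sup_N\sum_i\langle\boldsymbol\epsilon_i,v_i(N)\rangle,$$
where the $\epsilon_i$ and the coordinates of the $\boldsymbol\epsilon_i$ are independent signs. Apply this with $v_i(N)=[N*s]_i$. The sum on the right is linear in $N$, and its coefficient has mean squared HS norm $\lesssim d|I|$. Since $\|N\|_{\rm HS}\le6r\sqrt d$, the right side is $\lesssim d\sqrt{|I|}$. The bounded-differences inequality completes the proof. ∎

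Lemma 7 also applies to $S_iS_i^\top$, where $S_i=(s_i,\dots,s_{i-8H})$. By Cauchy–Schwarz, the following then holds simultaneously for all operators $W$ of rank $\lesssim d$:
$$\Big|\frac1{|I|}\sum_{i\in I}\|WS_i\|^2-\bar{\mathbb E}\|WS_0\|^2\Big|\lesssim\|W\|^2\sqrt{d/|I|}.\tag{9}$$

**The good event.** Let $\mathcal A$ be the event that (9) and all the applications of Lemmas 6–8 below hold. We make each application for every possible pair of endpoints, and for each cost function when needed. An application concerning a phase is made only if that phase is accurate, which is determined at its start. There are $O(T^3)$ applications, so $\mathbb P(\mathcal A^c)=O(T^{-2})$. This union bound covers the random ends of the phases.

## D Proofs on the Estimator

Consider a monitored interval $I=[a,b]$ in an accurate phase. Put
$$\bar s=s^{\bar M_I},\qquad q=\hat s-\bar s,\qquad\bar\phi_t=(s_t,0)+\Phi(G)[\bar M_I*\bar s]_t .$$
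Define $\bar z_t$ in the same way as $z_t$, with $\bar s$ in place of $\hat s$.

**Lemma 9.** On $\mathcal A$, with $V$ the matrix of the current phase:

1. $\operatorname{tr}(V^{-1}Z)\le4$.
2. $\sum_{t=a-4H}^b\|q_t\|^2\lesssim\beta^2$ and $\sum_{t\in I}\|z_t-\bar z_t\|^2\lesssim\beta^2$.
3. $\sum_{t\in I}\bar{\mathbb E}\|V^{-1/2}\bar z_t\|^2\lesssim1$.
4. The operators $\sum_{t\in I}\bar\phi_t\bar z_t^\top V^{-1/2}$ and $\sum_{t\in I}w_tz_t^\top V^{-1/2}$ have HS norm $\lesssim1$.

*Proof.* (1) If $I$ is a singleton, then $e=0$. Otherwise $[a,b-1]$ was monitored and did not end the phase. Adding round $b$ changes the average policy by $O(1/|I|)$ and adds one bounded entry to $e$. It therefore changes $e$ by $O(1)$ in $\ell_2$. The seminorm $\operatorname{tr}(V^{-1}Z)^{1/2}$ of $e$ grows by at most $C\sqrt{H/\lambda}\le1$.

(2) On $I$ we have $u=\bar M_I*\hat s+e$. For $a+H\le t\le b$, (8) gives
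$$q_t=(\Delta*e)_t+(\Delta*\bar M_I*(\hat s-s))_t+O(T^{-4})=(\Delta*e)_t+O(\varepsilon^2).$$
The other $O(H)$ terms are $O(\varepsilon)$. Moreover,
$$\sum_t\|(\Delta*e)_t\|^2=\operatorname{tr}(\Delta Z\Delta^\top)\le4\beta^2,$$
and $T\varepsilon^4\lesssim\beta^2$ by (7). This proves the first claim. The second follows because the nonzero entries of $z_t-\bar z_t$ have the form $((M_\tau-\bar M_I)*q)_\tau$.

(3) By parts 1 and 2, $\sum_{t\in I}\|V^{-1/2}\bar z_t\|^2\lesssim1+\beta^2/\lambda\lesssim1$. Each summand is $\lesssim1/\lambda$. By the planning property and Lemma 7, the sum differs from its $\bar{\mathbb E}$-mean by $\lesssim\sqrt T/\lambda\le1$.

(4) By stationarity, the block of $\sum_{t\in\mathbb Z}\bar{\mathbb E}[\bar\phi_t\bar z_t^\top]$ at lag $l$ equals
$$\sum_k\bar{\mathbb E}[\bar\phi_l\bar s_{-k}^\top]\sum_{\tau\in I}(M_\tau-\bar M_I)_k^\top=0.$$
Restricting to $t\in I$ removes $H$ terms, each of norm $\lesssim1$. Lemma 7 and part 3 now bound the first operator.

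For the second, fix the endpoints. Then $\bar M_I$ is $\mathcal F_a$-measurable, so $z_t$ is $\mathcal F_t$-measurable. Discard the martingale increments $w_tz_t^\top V^{-1/2}$ once the phase has ended or $\sum_{\tau\le t}\|V^{-1/2}z_\tau\|^2$ exceeds $4$. Lemma 6 bounds the resulting sum by $\tilde O(1)$. By part 1, nothing is discarded when $I$ is monitored. ∎

**Proof of Theorem 1.** Work on $\mathcal A$, and suppose that all earlier phases are accurate. Let $V$ be the matrix of the new phase, and write $\Phi=\Phi(G)$.

*Step 1: the number of experiments.* The recorded intervals are disjoint and their sequences are bounded, so $V\preceq(\lambda+CHT)\mathrm{Id}$. Each experiment after the first at least doubles the determinant, because $\det(\mathrm{Id}+W)\ge1+\operatorname{tr}W$ for $W\succeq0$. Hence there are $\lesssim d$ experiments.

*Step 2: reduction to the residual at $G$.* Lemma 6 gives
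$$\|(\hat\Theta-\Theta)\Lambda\|=\Big\|T^{-1/2}\sum_tw_t\phi_t^\top-\Theta\Big\|\lesssim1.\tag{10}$$
Put $\mathcal D(G')=\Phi_+(G')-\Theta\Phi(G')$ and $\Xi=Y-\Theta X=\sum\sum_{t\in I}w_tz_t^\top$. Then
$$U_+(G')-\Theta U(G')=\Xi V^{-1/2}-\mathcal D(G')V^{1/2}.\tag{11}$$
By (10), the left side has HS norm $\lesssim\mathcal L(G')^{1/2}$.

For each recorded $e$, the finitely supported sequence $v=\Delta*e$ satisfies
$$v_{t+1}=Av_t+(\mathcal D(G)-\mathcal D(\hat G))[e]_t .$$
Since $\sum_k\|A^k\|\le r$, the $\ell_2$ norm of $v$ is at most $r$ times that of the forcing term. Squaring and summing over experiments gives
$$\|\Delta V^{1/2}\|_{\rm HS}\le r\|(\mathcal D(G)-\mathcal D(\hat G))V^{1/2}\|_{\rm HS}\lesssim\mathcal L(G)^{1/2},$$
where we used (11) and $\mathcal L(\hat G)\le\mathcal L(G)$.

The only nonzero block of $\mathcal D(G)$ is $-A^HB=O(T^{-4})$. Setting $\mu=\|\Lambda^{-1}U(G)\|_{\rm HS}$, we obtain from (10) and (11) that
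$$\|\Delta V^{1/2}\|_{\rm HS}\lesssim\mu+\|\Xi V^{-1/2}\|_{\rm HS}+1.\tag{12}$$

*Step 3: the centered terms.* For the first experiment, set $\bar\phi_t=(s_t,0)$, $\bar z_t=z_t$, and $q=0$. Its instruments are deterministic, with $\sum_t\|z_t\|^2/\lambda=D$. Lemmas 6 and 7 bound its two sums in Lemma 9(4) by $\tilde O(\sqrt d)$. Enlarging $V$ can only decrease these HS norms. Summing over all experiments,
$$\|\Xi V^{-1/2}\|_{\rm HS}+\Big\|\sum\sum_{t\in I}\bar\phi_t\bar z_t^\top V^{-1/2}\Big\|_{\rm HS}\lesssim d.\tag{13}$$

*Step 4: the contamination.* In each experiment, put $\eta_t=z_t-\bar z_t$ and $q'_t=[\bar M_I*q]_t$. Both vanish in the first experiment. Except in the first $H$ rounds of $I$, (1) gives
$$\phi_t-\Phi z_t=\bar\phi_t+\Phi q'_t+O(T^{-4}).$$
Let $\mathbf F,\mathbf Z,\bar{\mathbf Z},\mathbf N,\mathbf Q$ have columns $\phi_t,z_t,\bar z_t,\eta_t,q'_t$, where $t$ ranges over the recorded intervals. Then
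$$X-\Phi V=\sum\sum_{t\in I}\bar\phi_t\bar z_t^\top+(\mathbf F-\Phi\mathbf Z)\mathbf N^\top+\Phi\mathbf Q\bar{\mathbf Z}^\top+\mathrm{Rem}.\tag{14}$$
The remainder collects the truncation errors and $O(H)$ boundary terms per experiment, so $\|\mathrm{Rem}\|_{\rm HS}\lesssim d$. By Lemma 9(2), Step 1, and (7),
$$\vartheta:=\frac{\|\mathbf N\|_{\rm HS}+\|\mathbf Q\|_{\rm HS}}{\sqrt\lambda}\lesssim\frac{\sqrt d\,\beta}{\sqrt\lambda}\le\frac d{LT^{1/4}}.$$

We have $\|\mathbf Z^\top V^{-1/2}\|\le1$ and $\|\bar{\mathbf Z}^\top V^{-1/2}\|\le1+\vartheta\le2$. Also $\|\Lambda^{-1}\mathbf F\|\le T^{1/4}$, because $\mathbf F\mathbf F^\top\preceq\sqrt T\Lambda$ and $\Lambda\succeq\mathrm{Id}$. Since $\Phi V^{1/2}=\mathbf F\mathbf Z^\top V^{-1/2}-U(G)$, it follows that
$$\|\Lambda^{-1}\Phi V^{1/2}\|\le T^{1/4}+\mu .$$
The same number bounds $\|\Lambda^{-1}\Phi\mathbf Z\|$ and $\sqrt\lambda\,\|\Lambda^{-1}\Phi\|$.

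Multiply (14) by $\Lambda^{-1}$ on the left and $V^{-1/2}$ on the right. These bounds and (13) yield
$$\mu\lesssim d+(T^{1/4}+\mu)\vartheta\lesssim d+\mu/L .$$
For large $L$ this implies $\mu\lesssim d$. By (12), $\|\Delta V^{1/2}\|_{\rm HS}\lesssim d$, with a hidden factor independent of $L$. It is therefore at most $Ld=\beta$, which closes the induction. ∎

## E Proof of Proposition 2

We work on $\mathcal A$. Fix a block $\mathcal B_k$ with $k\ge3$ and planned length $n=O(T)$, and let $P$ be the part that is played.

**Lemma 10 (Simulation).** For every $M\in\mathcal M$ there is an operator $E_M$, determined by $M$ and the phase, with $\|E_M\|_{\rm HS}\le\alpha$ and
$$\operatorname{avg}\|\phi_i^{M^\sharp}-\hat\phi_i(M)-E_My_i(M)\|\lesssim\beta/\sqrt n.\tag{15}$$
Consequently, for every $t$,
$$\big|J_t(M^\sharp)-\operatorname{avg}c_t(\hat\phi_i(M)+E_My_i(M))\big|\lesssim\beta/\sqrt n.\tag{16}$$

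*Proof.* Let $\Gamma$ be the filter $v\mapsto(v+\hat G*M*v,\,M*v)$. It has order $4H$, and $\|\Gamma\|_1\le7r^3$. We have $\hat\phi(M)=\Gamma*\hat s$. Since $G=\hat G+\Delta$ and $s^M-s=O(\varepsilon)$, we also have $\phi^{M^\sharp}=\Gamma*s^M+O(\varepsilon^2)$.

Take $q$ from the monitored interval $\mathcal B_{k-2}\cup\mathcal B_{k-1}$. Then
$$s^M-\hat s=\Delta*(M-\bar M)*s-q=\Delta*(M-\bar M)*\hat s-q+O(\varepsilon^2).$$
Let $E_M$ be the block row $(\Gamma_l\Delta V^{1/2})_{l=0}^{4H}$. The difference in (15) is $-(\Gamma*q)_i+O(\varepsilon^2)$. Lemma 9(2), Cauchy–Schwarz, and (7) prove (15). Lemma 8 on $\mathcal B_{k-2}$ then gives (16). ∎

**Lemma 11 (Realized cost).** Let $\chi_k$ be the variable of Definition 1 for this block. Then
$$\sum_{t\in P}\big(c_t(\phi_t)-J_t(M_t^\sharp)\big)\lesssim\chi_k+\beta\sqrt n+\beta\sum_{t\in P}\omega(M_t).$$

*Proof.* The first $5H$ rounds contribute $O(H)$. For a later round $t$, put
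$$m_t=\sum_{t-5H\le\tau'\le\tau\le t}\|((M^\sharp_{\tau'}-M^\sharp_\tau)*s)_{\tau'}\| .$$
For $t-H\le\tau\le t$, (8) gives
$$u_\tau-(M_\tau^\sharp*s)_\tau=\big(M_\tau*\Delta*(u-M_\tau*s)\big)_\tau+O(T^{-4}).$$
For $\tau-4H\le\tau'\le\tau$, it also gives
$$(u-M_\tau*s)_{\tau'}=((M^\sharp_{\tau'}-M_\tau^\sharp)*s)_{\tau'}+O(\varepsilon).$$
Therefore $\|u_\tau-(M_t^\sharp*s)_\tau\|\le C(m_t+\varepsilon^2)$. By (1),
$$c_t(\phi_t)\le c_t(\phi_t^{M_t^\sharp})+Cm_t+C\varepsilon^2 .$$

By the planning property, Lemma 7 applies to the first two terms on the right. Put $\nu_t=\bar{\mathbb E}\|((M_{t+1}^\sharp-M_t^\sharp)*s)_0\|$. Stationarity and the triangle inequality give $\bar{\mathbb E}m_t\lesssim\sum_{\tau=t-5H}^{t-1}\nu_\tau$. The sum in the lemma is thus
$$\lesssim\beta\sqrt n+\sum_{t,t+1\in P}\nu_t .$$
Finally, apply Lemma 8 on $\mathcal B_{k-2}$ with $g_i(x,u)=\|u\|$ and $N=M^\sharp_{t+1}-M^\sharp_t$. Using (15) for both policies,
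$$\nu_t\lesssim\operatorname{dist}(M_t,M_{t+1})+\beta\omega(M_t)+\beta\omega(M_{t+1})+\beta/\sqrt n .$$
Summing proves the claim. ∎

**Lemma 12 (Total bonus).** With $\chi_1=\chi_2=0$,
$$\sum_{t\in P}\omega(M_t)^2\lesssim\Omega_k:=1+\frac{\chi_{k-2}+\chi_{k-1}+\chi_k}\lambda .$$

*Proof.* Define the seminorm $|N|^2=\bar{\mathbb E}\|V^{-1/2}[N*s]_0\|^2$. Let $I$ be either of the monitored intervals $I_1=\mathcal B_{k-2}\cup\mathcal B_{k-1}$ and $I_2=\mathcal B_{k-1}\cup P$.

After the first $H$ rounds of $I$, the entries of $\bar z_t-[(M_t-\bar M_I)*s]_t$ are $((M_{t-l}-M_t)*s)_{t-l}+O(\varepsilon)$. Lemma 9(3) and $T\varepsilon^2\lesssim\lambda$ give
$$\sum_{t\in I}|M_t-\bar M_I|^2\lesssim1+\frac1\lambda\sum_{t,t+1\in I}\bar{\mathbb E}\|((M_{t+1}-M_t)*s)_0\|^2 .$$
The step between the two blocks contributes $O(1)$ to the last sum. Within a block $\mathcal B_j$ with $j\ge3$, (8) and (9) bound each summand by
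$$\tilde O\big(\operatorname{dist}(M_t,M_{t+1})^2+\varepsilon^2+\sqrt{d/n_j}\big).$$
Since $\operatorname{dist}\lesssim1$, we conclude that $\sum_{t\in I}|M_t-\bar M_I|^2\lesssim\Omega_k$.

The intervals $I_1$ and $I_2$ share $n/2$ rounds. The triangle inequality on those rounds gives $n|\bar M_{I_1}-\bar M_{I_2}|^2\lesssim\Omega_k$. Since $\bar M=\bar M_{I_1}$, it follows that $\sum_{t\in P}|M_t-\bar M|^2\lesssim\Omega_k$.

Finally, (8) and (9) give, uniformly in $M$,
$$\omega(M)^2\lesssim|M-\bar M|^2+(\varepsilon^2+\sqrt{d/n})/\lambda .$$
The last term sums to $\tilde O(1)$ over $P$. ∎

**Completion of the proof.** Let $K^\circ$ be the filter of $\pi\in\Pi$ truncated at order $H$. For $t>3H$, we have $\phi_t^\pi=\phi_t^{K^\circ}+O(T^{-4})$. By Lemma 8 on $[1,T]$, there is a deterministic $K^\circ$, with $\|K^\circ\|_1\le r$, such that
$$\sum_tJ_t(K^\circ)\le\inf_{\pi\in\Pi}\sum_tc_t(\phi_t^\pi)+\tilde O(d\sqrt T).$$

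In each phase, take $M^*=K^\circ-K^\circ*\Delta*K^\circ\in\mathcal M$ and $E=E_{M^*}$. Both are determined at the start of the phase. Since $\|(M^*)^\sharp-K^\circ\|_1=O(\varepsilon^2)$, (16) gives
$$h_t\le J_t(K^\circ)+\tilde O(\beta/\sqrt n),\qquad J_t(M_t^\sharp)\le f_t(M_t)+\alpha\omega(M_t)+\tilde O(\beta/\sqrt n).$$
Combining these with (3), Lemmas 11 and 12, and Cauchy–Schwarz,
$$\sum_{t\in P}\big(c_t(\phi_t)-J_t(K^\circ)\big)\lesssim\chi_k+\gamma\sqrt{n_k}\,\Omega_k .$$
Neighboring blocks have comparable planned lengths. On $\mathcal A$, the total regret is therefore
$$\lesssim T_0+d\sqrt T+\sum_{\rm blocks}\big(\chi_k+\gamma\sqrt{n_k}\,(1+\chi_k/\lambda)\big).$$

We may restrict this nonnegative sum to blocks begun in accurate phases among the first $\tilde O(d)$ phases, and then drop the indicator of $\mathcal A$. Whether a block is included does not depend on its own seed. Averaging over that seed and using $\beta\sqrt{n_k}\lesssim\lambda$ bounds its term by $\tilde O(\gamma\sqrt{n_k})$.

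A phase of length $T'$ has $\sum_k\sqrt{n_k}=O(\sqrt{T'})$. By Cauchy–Schwarz over phases, the sum is $\lesssim\gamma\sqrt{dT}$. The event $\mathcal A^c$ contributes $O(1)$, and $T_0\lesssim\lambda d$. ∎

## F Proofs for the Block Learners

We use two standard facts (Kalai and Vempala, 2005).

**(F1)** Suppose that $M_t$ minimizes $\sum_{\tau<t}\ell_\tau-\xi$ over a finite set, where $\xi\ge0$. Then for every initial segment $P$ and every $M$ in the set,
$$\sum_{t\in P}(\ell_t(M_t)-\ell_t(M))\le\max\xi+\sum_{t\in P}(\ell_t(M_t)-\ell_t(M_{t+1})).$$

**(F2)** Subtract independent exponential variables of mean $\sigma$ from $m$ fixed numbers. By memorylessness, the two smallest results are within $g$ of each other with probability at most $g/\sigma$. The largest of the variables has mean at most $\sigma(1+\log m)$.

**Proof of Theorem 3.** The diameter of $\mathcal M$ is at most $\delta_0$. The losses $\ell_t=f_t-\alpha\omega$ are $C$-Lipschitz for $\operatorname{dist}$, because $\alpha\sqrt{(H+1)/\lambda}=O(\varepsilon)$.

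The map $M\mapsto(n_{k-2}^{-1/2}(M*\hat s)_{i-l})_{i,l}$ is an isometry into a Euclidean space. Pairing it with a standard Gaussian vector gives a linear functional of $M$ whose coefficient has mean squared HS norm $\lesssim d$. Since $\|M\|_{\rm HS}\le2r\sqrt d$, the image has Gaussian width $\mathfrak w\lesssim d$.

Sudakov's inequality (Vershynin, 2018, Section 7.4) bounds the logarithm of the covering number at radius $\delta$ by $C\mathfrak w^2/\delta^2$. The number $m_l$ of cells at level $l$ therefore satisfies $1+\log m_l\lesssim d^2/\delta_l^2$. By (F2),
$$\mathbb E\max\xi\le\sum_l\sigma_l(1+\log m_l)\lesssim d\sqrt n .$$

Suppose that $\delta_l<\operatorname{dist}(M_t,M_{t+1})\le\delta_{l-1}$. The two leaders then lie in different cells at level $l$. At time $t$, their objectives in (4) differ by at most $\ell_t(M_t)-\ell_t(M_{t+1})\le C\delta_l$.

Condition on the variables at the other levels, and assign to each level-$l$ cell its smallest objective. By (F2), the event just described has probability at most $C\delta_l/\sigma_l$. Hence
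$$\mathbb E\operatorname{dist}(M_t,M_{t+1})\le C\sum_l\delta_l^2/\sigma_l\lesssim d/\sqrt n .$$

Take $\chi=1+\max\xi+\sum_t\operatorname{dist}(M_t,M_{t+1})$. Applying (F1) to a net point within $1/T$ of $M^*$ gives
$$\sum_{t\in P}(\ell_t(M_t)-\ell_t(M^*))\le C\chi .$$
Since $c_t$ is 1-Lipschitz and $\|E\|\le\alpha$, we have $\ell_t(M^*)\le h_t$. This proves (3) with $\gamma=\beta$. Proposition 2 gives $R(T)\lesssim\lambda d+\beta\sqrt{dT}=\tilde O(d^2\sqrt T)$. ∎

**Proof of Theorem 5.** Put $\gamma=\beta\sqrt d$ in case (a) and $\gamma=\beta\sqrt m$ in case (b). In both cases $\gamma\lesssim\sqrt\lambda$. For (a) this follows from (7). For (b) it follows because $T_0\le T$ implies $d\le T^{1/5}$.

The tilts vanish at $\bar M$ and satisfy
$$|\theta_t^j(M)-\theta_t^j(M')|\lesssim\gamma\|\mathcal T(M-M')\|.\tag{17}$$
This is immediate in case (b). In case (a), $g_{t,i}$ is independent of $\zeta_j$ and has norm at most one. Thus $\zeta_j^\top g_{t,i}$ is a centered Gaussian vector with $\lesssim d$ independent coordinates of variance at most one. With probability $1-O(T^{-2})$, all these vectors have norm $\lesssim\sqrt d$, and Cauchy–Schwarz gives (17). On a failure event of probability $O(T^{-2})$ we may set $\chi=\tilde O(n)$, which satisfies both requirements of Definition 1 and has negligible effect on its mean.

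Under (17), the losses and their subgradients are $\tilde O(1)$, and $\mathcal M$ has HS diameter $O(\sqrt d)$. The bound for projected gradient descent (Zinkevich, 2003) gives, on every initial segment,
$$\sum_{t\in P}\langle\nabla\ell_t^j(M_t^j),M_t^j-M^*\rangle\lesssim\sqrt{dn}.\tag{18}$$
Each expert moves $\lesssim\sqrt{d/n}$ per round in $\operatorname{dist}$. By (F2), the aggregator switches $\lesssim\sqrt n$ times in expectation. By (F1), there is thus a variable $\chi$ of mean $\lesssim\sqrt{dn}$ that bounds the movement and satisfies
$$\sum_{t\in P}f_t(M_t)-\min_j\sum_{t\in P}\ell_t^j(M_t^j)\lesssim\chi+\gamma\sum_{t\in P}\omega(M_t).$$
It remains to find, for each $P$, an expert whose loss is at most $\sum_{t\in P}h_t+\tilde O(\gamma\sqrt n)$.

*(a)* Put $g^*_{t,i}=\nabla c_t(\hat\phi_i(M^*))$, and define
$$F=\sum_{t\in P}f_t(M^*),\qquad Q=\sum_{t\in P}\operatorname{avg}\|g_{t,i}-g_{t,i}^*\|^2,\qquad W=\sum_{t\in P}\operatorname{avg}g_{t,i}\,y_i(M^*)^\top .$$
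We have $\|Ey_i(M^*)\|^2\lesssim\varepsilon^2$. Convexity and the inequality $\langle v,v'\rangle\ge-\frac14\|v\|^2-\|v'\|^2$ give
$$\sum_{t\in P}h_t\ge F+\langle E,W\rangle-Q/4-\tilde O(n\varepsilon^2).\tag{19}$$

A convex function with 1-Lipschitz gradient satisfies
$$c(v)-c(v')\le\langle\nabla c(v),v-v'\rangle-\tfrac12\|\nabla c(v)-\nabla c(v')\|^2 .$$
By (18), expert $0$ therefore has loss at most $F-Q/2+\tilde O(\sqrt{dn})$.

The matrix $W$ is independent of the $\zeta_j$. Each event $\langle\zeta_j,W\rangle\le-\|W\|_{\rm HS}$ has probability greater than $0.15$. With probability $1-O(T^{-2})$, one of these events holds for every initial segment $P$. By (18), the corresponding expert has loss at most
$$F-2\alpha\|W\|_{\rm HS}+\tilde O(\sqrt{dn})\le F+2\langle E,W\rangle+\tilde O(\sqrt{dn}).$$
Average the bounds for the two experts and compare with (19). Since $n\varepsilon^2\lesssim\beta\sqrt n$, one of the two has loss at most $\sum_{t\in P}h_t+\tilde O(\beta\sqrt n)$.

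*(b)* Summing over an orthonormal basis of filters gives $\|\mathcal T\|_{\rm HS}^2\lesssim d/\lambda$. Its singular values after the $m$th are therefore $\lesssim\sqrt{d/(\lambda m)}$. Since $\|M^*-\bar M\|_{\rm HS}=O(\sqrt d)$,
$$\omega(M^*)\le\sqrt m\max_j|\langle v_j,\mathcal T(M^*-\bar M)\rangle|+\tilde O(T^{-2/5}).$$
Some expert thus satisfies, for all $t$,
$$\ell_t^j(M^*)\le f_t(M^*)-\alpha\omega(M^*)+\tilde O(\beta T^{-2/5})\le h_t+\tilde O(\beta T^{-2/5}).$$
Apply (18), noting that $n\beta T^{-2/5}\lesssim\gamma\sqrt n$.

Both learners are $\gamma$-admissible, and Proposition 2 gives the stated rates. The algorithms use only least squares, singular value decompositions, evaluations of costs and subgradients, and projections onto $\mathcal M$. Such a projection clips the singular values of each $M_k$, at levels determined by one Lagrange multiplier. The running time is therefore polynomial. ∎

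## G Proof of Theorem 4

Take the state space $\mathbb R^d$ and $A=B=0$. Let $w_t$ and $v_t$ be independent and uniform on the $2d$ signed coordinate vectors, and let $c_t(x,u)=\langle v_t,u\rangle$. Every learner has expected cost zero.

The class $\Pi$ contains every policy $u_t=K_0x_t$ with $\|K_0\|\le1$. The best of these has cost $-\|W\|_*$, where $W=\sum_{t=2}^Tv_tw_{t-1}^\top$ and $\|\cdot\|_*$ is the nuclear norm.

Put $n=T-1\ge d$. Only terms in which the time indices are paired survive expectation, so
$$\mathbb E\|W\|_{\rm HS}^2=n,\qquad\mathbb E\operatorname{tr}\big((WW^\top)^2\big)\le n+3n^2/d\le4n^2/d .$$
Hölder's inequality, applied to the singular values, gives
$$\mathbb E\|W\|_*\ge\frac{n^{3/2}}{(4n^2/d)^{1/2}}=\frac12\sqrt{dn}.$$
This bounds the regret averaged over $(v_t)$, so some fixed cost sequence attains it. ∎
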